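# Why Do Rational Graph Neural Networks Miss a Leaf? A Short Proof and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) with ReLU activations can decide, uniformly over all graphs, whether every neighbor of a vertex has degree at least two. The main result of Anonymous (2026) asserts that rational GNNs cannot do so in three settings: two iterations, bounded combine functions, and scalar embeddings. We prove the first two statements together, for all embedding dimensions and real weights, by one short induction. It uses no derivatives and no convergence rates, only continuity and the fact that a nonzero polynomial cannot vanish at all positive integers. It also needs no classification margin. The third statement is false: we give a scalar rational GNN with three iterations and no real poles that expresses the query. The same device shows that unrestricted rational GNNs express all of the logic GC2.

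## 1 Introduction

A GNN expresses a query *uniformly* if one network answers it on graphs of every size. Barceló et al. (2020) showed that sum-aggregation GNNs with ReLU activations uniformly express every query of graded modal logic, also called GC2. Which other activations share this power has been studied largely through one test case:

$$Q(s):\quad\text{every neighbor of } s \text{ has degree at least } 2.$$

The usual approach is to hide one leaf among many other neighbors of the root of a depth-two tree. Khalife & Tonelli-Cueto (2025) use it for bounded activations that saturate superpolynomially, such as the sigmoid. Khalife (2023) used it to claim that no rational GNN expresses $Q$. The closest work is Anonymous (2026), cited below as [A]. It proves the polynomial case and states, as its main result, that rational GNNs fail on $Q$ in three settings [A, Theorems 3.3–3.5].

The proofs in [A] treat these settings separately. The bounded case uses a Lipschitz lemma, a Jacobian decay lemma and two coupled error estimates. All three proofs rely on the principle that a fixed perturbation of a diverging input has a vanishing effect. For rational functions of several variables this fails along exceptional directions, and Appendix D shows that the trees used in [A] can produce such directions. We know of no earlier valid proof of the two-iteration case or the bounded case.

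**Main contributions.**

1. We give one elementary proof of Theorems 3.3 and 3.4 of [A], in a slightly stronger form (Theorem 2, Appendix B). It replaces the single root by $b$ identical roots and checks nondegeneracy at $b=0$, where the roots have no influence on their neighbors.
2. We disprove Theorem 3.5 of [A] (Theorem 3). We also show that without restrictions, rational GNNs express every GC2 query (Theorem 4).

The query and the idea of hiding a leaf come from the works above. Treating embeddings as algebraic functions of vertex multiplicities appears in Rosenbluth et al. (2023), whose examples include complete bipartite joins, and in Khalife & Basu (2026). Checking a generic condition at one convenient parameter value is a standard device in algebra. What we add is the choice of graphs that makes this device apply.

Section 2 fixes the model, Section 3 states the results, Section 4 explains the ideas, and Section 5 concludes. Complete proofs are in the appendices.

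## 2 Preliminaries

### 2.1 Graph Neural Networks

Graphs are finite, simple and undirected, and each vertex has one of $\ell$ colors. A GNN with $T\ge1$ iterations starts from the one-hot encoding $\xi^0(v,G)$ of the color of $v$ and computes

$$\xi^{t+1}(v,G)=\mathsf{comb}_t\Big(\xi^t(v,G),\sum_{w\in N(v)}\xi^t(w,G)\Big)\in\mathbb R^{d_{t+1}},\qquad 0\le t<T. \tag{1}$$

The output is one coordinate of $\xi^T$, so we may take $d_T=1$.

A *rational map* is a tuple of quotients of real polynomials. It is *defined* wherever no denominator vanishes. By clearing denominators, a composition of rational maps is a rational map, defined wherever all its steps are. In particular, a feedforward network with rational activations computes a rational map.

A GNN is *polynomial* if each $\mathsf{comb}_t$ is polynomial. It is *rational* if each $\mathsf{comb}_t$ is a rational map that is defined at every argument it receives on any graph. As in [A], poles elsewhere are allowed.

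### 2.2 The logic GC2 and uniform expressivity

GC2 formulas are built from color tests using $\neg$, $\wedge$ and the quantifiers $\exists^{\ge K}y\,(E(x,y)\wedge\phi(y))$ with $K\geq1$. The query $Q$ belongs to GC2. A GNN *expresses a query uniformly* if, for some $\epsilon<1/2$ and on all graphs, its output is at least $1-\epsilon$ where the query holds and at most $\epsilon$ elsewhere.

We say that a GNN *confuses* $Q$ if $\xi^T-\frac12$ has the same sign (positive, negative or zero) at some vertex satisfying $Q$ and at some vertex violating $Q$, possibly in different graphs. Such a GNN does not express $Q$ uniformly.

## 3 Main Results

**Table 1:** Can a GNN of the given class express $Q$ uniformly?

| Class | Dimensions | Iterations | In [A] | Here |
|---|---|---|---|---|
| Polynomial | any | any | no (Thm. 3.1) | no (Theorem 1) |
| Rational | any | $T=2$ | no (Thm. 3.3) | no (Theorem 2) |
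| Bounded rational | any | any | no (Thm. 3.4) | no (Theorem 2) |
| Rational | scalar | any | no (Thm. 3.5) | **yes**, with $T=3$ (Theorem 3) |
| Rational | any | $T\ge3$ | open | **yes** (Theorems 3, 4) |

### 3.1 Polynomial activations

**Theorem 1.** *Every polynomial GNN confuses $Q$.*

We include this known case for completeness. Appendix A follows the degree argument of [A], without its monomial-extraction lemmas.

### 3.2 Rational activations

**Theorem 2 (Main theorem).** *A rational GNN, with any embedding dimensions, confuses $Q$ if either*

1. *$T\le2$, or*
2. *its hidden embeddings $\xi^1,\dots,\xi^{T-1}$ are bounded by a constant over all graphs and vertices.*

Globally bounded combine functions give bounded embeddings. Theorem 2 therefore contains Theorems 3.3 and 3.4 of [A].

### 3.3 Positive results

Put $\sigma(z)=1/(1+z^2)$ and $\rho(z)=z^3+\sigma(z)$. Neither has a real pole.

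**Theorem 3 (Three scalar iterations suffice).** *Some GNN with activation $\rho$, $T=3$ and $d_1=d_2=d_3=1$ expresses $Q$ uniformly with $\epsilon=1/5$. Only its first combine function is unbounded.*

**Theorem 4.** *Every GC2 query is expressed uniformly by some GNN with activation $\rho$.*

Theorem 3 refutes [A, Theorem 3.5], and Theorem 4 refutes the unrestricted claim of Khalife (2023).

## 4 Proof Overviews

Suppose that $z_m/m\to w$. If the top-degree parts of the numerator and denominator of a rational function $f$ are nonzero at $w$, they determine the sign of $f(z_m)$ for large $m$. A bounded change in $z_m$, such as the message of one leaf, is then invisible. To prove Theorem 2, we want the root's aggregate to grow in such a direction.

It is easy to find a graph $G$ with marked vertices whose messages add up to a good direction. The difficulty is that joining a root to the marked vertices changes their messages. We therefore join $b$ roots, called *hubs*, to the marked vertices of $m$ copies of $G$. As $m\to\infty$, the messages converge to rational functions of $b$. At $b=0$ these functions return the original messages of $G$, so the direction is good there. Hence it is good for all but finitely many $b$. Taking $b\ge2$ also makes $Q$ true at the hubs.

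This argument needs the messages that the hubs send back to stay bounded. Theorem 3 exploits the opposite situation. Each vertex announces its degree, and its neighbors make their errors small enough to survive a sum of that many terms.

## 5 Discussion

The failure of two-iteration GNNs and of bounded rational GNNs has a single cause: a rational function ignores bounded offsets along generic directions. With three iterations and unbounded embeddings, a GNN can keep its aggregates away from those directions.

Theorem 3 also disproves the conjecture of [A] that rational GNNs capture exactly RGC2, the Boolean combinations of negation-free GC2 formulas. Negation-free formulas stay true when vertices and edges are added. So an RGC2 formula changes value only finitely often at a fixed vertex of a growing graph. But $Q(s)$ changes infinitely often if we repeatedly attach a leaf to $s$ and then give that leaf a second neighbor.

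**Limitations.** The graphs in the proof of Theorem 2 depend on the GNN and are not trees, and we give no bound on their size. Theorem 4 uses vector embeddings. We do not determine whether scalar embeddings suffice for all of GC2.

## References

[A] Anonymous. Are all efficient activations equally expressive? On the logic of rational graph neural networks. Submission to ICLR 2027, 2026.

Pablo Barceló, Egor V. Kostylev, Mikaël Monet, Jorge Pérez, Juan Reutter, and Juan-Pablo Silva. The logical expressiveness of graph neural networks. In *ICLR*, 2020.

Sammy Khalife. The logic of rational graph neural networks. arXiv:2310.13139, 2023.

Sammy Khalife and Amitabh Basu. On the power of graph neural networks and the role of the activation function. *SIAM Journal on Applied Algebra and Geometry*, 10(2):350–365, 2026.

Sammy Khalife and Josué Tonelli-Cueto. Is uniform expressivity too restrictive? Towards efficient expressivity of GNNs. In *ICLR*, 2025.

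Eran Rosenbluth, Jan Toenshoff, and Martin Grohe. Some might say all you need is sum. arXiv:2302.11603, 2023.

## A Proof of Theorem 1

Take a one-colored tree whose root has $m$ children, the $i$-th of which has $k_i\geq0$ children of its own. The embeddings $a^t$, $x_i^t$, $y_i^t$ on the three levels satisfy

$$a^{t+1}=\mathsf{comb}_t\Big(a^t,\sum_i x_i^t\Big),\quad x_i^{t+1}=\mathsf{comb}_t(x_i^t,\,a^t+k_iy_i^t),\quad y_i^{t+1}=\mathsf{comb}_t(y_i^t,x_i^t).$$

When $k_i=0$, the formal value $y_i^t$ has no effect. Thus $P=a^T-\frac12$ is a polynomial in $k_1,\dots,k_m$ whose degree is bounded independently of $m$. Fix $m\ge2$ above that bound.

If $P=0$ we are done. Otherwise, a monomial of its top-degree homogeneous part $p$ omits some variable, say $k_m$. So $p(n,0)\ne0$ for some vector $n$ of positive integers. For both $j=0$ and $j=1$,

$$\tau^{-\deg P}P(\tau n,j)\longrightarrow p(n,0)\qquad(\tau\to\infty).$$

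The two signs agree for large integers $\tau$, while $Q$ holds at the root for $j=1$ and fails for $j=0$. $\square$

## B Proof of Theorem 2

Subtract $\frac12$ from the output, so that only its sign matters. All vertices in this proof have the same color, so $\xi^0$ is constant. Define the *history* of a vertex and its aggregate by

$$h_t(v,G)=\big(\xi^0(v,G),\dots,\xi^t(v,G)\big),\qquad A_t(v,G)=\sum_{u\in N(v)}h_t(u,G).$$

Unrolling (1) gives $h_{t+1}=F_t(A_t)$ for $t<T$, where $F_t$ is a rational map defined at every aggregate that occurs.

**Step 1: a good direction.** Let $W_t$ be the linear span of the histories $h_t$ of all vertices of all one-colored graphs. It contains every aggregate $A_t$. Restrict each coordinate $f$ of $F_t$ to $W_t$, and write it as $P/R$ with $P,R$ polynomials on $W_t$. Here $R\ne0$, since $f$ is defined at the aggregates. Whenever $P\neq0$, let $p,r$ be the top-degree homogeneous parts of these restricted polynomials, and put $e=\deg P-\deg R$.

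Choose finitely many pairs $(v_i,G_i)$ whose histories span $W_t$ for every $t<T$, and put

$$w_t=\sum_i n_i\,h_t(v_i,G_i).$$

The linear map $n\mapsto w_t$ is onto $W_t$. Hence each of the finitely many expressions $p(w_t)$ and $r(w_t)$ is a nonzero polynomial in $n$. Fix positive integers $n_i$ at which their product is nonzero. Let $G$ be the disjoint union of $n_i$ copies of each $G_i$, and let $M$ be the set of copies of the vertices $v_i$. Then $w_t=\sum_{v\in M}h_t(v,G)$.

**Step 2: the two graphs.** Form $G^+_{m,b}$ from $m$ disjoint copies of $G$ by adding $b$ hubs, each adjacent to every copy of every vertex of $M$. Form $G^-_{m,b}$ by also attaching one new leaf to each hub. For $b\ge2$, the query $Q$ holds at the hubs of $G^+_{m,b}$ and fails at those of $G^-_{m,b}$.

In either graph, symmetry gives all hubs one history $h_t(s)$, and all copies of $v\in V(G)$ one history $h_t(v)$. Let $\lambda_t$ be the history of the new leaves in $G^-_{m,b}$, and $0$ in $G^+_{m,b}$. Then

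$$A_t(s)=m\sum_{v\in M}h_t(v)+\lambda_t,\qquad A_t(v)=\sum_{u\in N_G(v)}h_t(u)+\mathbf 1_{v\in M}\,b\,h_t(s). \tag{2}$$

For $t<T$ the vector $\lambda_t$ is bounded. In case 2 this is the hypothesis. In case 1 it holds because $h_0$ and $h_1$ depend only on the degree of the vertex.

**Step 3: let $m\to\infty$, then set $b=0$.** Let $x$ be a scalar or vector quantity with values $x^\pm(m,b)$ in the two graphs. Write $x\leadsto c$ if there is a rational map $g$ of one variable, defined at $0$, such that $g(0)=c$ and

$$\lim_{m\to\infty}x^+(m,b)=\lim_{m\to\infty}x^-(m,b)=g(b)\quad\text{for all sufficiently large integers } b.$$

For example, $b\leadsto0$, $1/m\leadsto0$ and $\lambda_t/m\leadsto0$. The relation can be checked coordinatewise, and it obeys two rules.

- **(R1)** If $x\leadsto c$ and $\Phi$ is a rational map defined at $c$, then $\Phi(x)\leadsto\Phi(c)$.
- **(R2)** If $x$ is scalar and $x\leadsto c\ne0$, then for all large $b$ the common limit of $x^\pm(m,b)$ is nonzero.

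Both hold because a rational function of one variable that is nonzero at $0$ has finitely many zeros. For (R2), apply this to $g$. For (R1), apply it to the denominators of $\Phi$ evaluated at $g(b)$. Then $\Phi$ is continuous at $g(b)$ for all large $b$, and $\Phi\circ g$ is the required map.

**Step 4: the induction.** We prove the following by induction on $t$.

- **(I$_t$)** For $t\le T-1$: $\;h_t(v)\leadsto h_t(v,G)$ for every $v\in V(G)$.
- **(II$_t$)** For $t\le T-2$: $\;h_t(s)\leadsto c_t$ for some vector $c_t$.

Both hold at $t=0$, since $h_0$ is constant.

First we record a consequence of (I$_t$). By (2), it gives $A_t(s)/m\leadsto w_t$. Let $f=P/R$ be a coordinate of $F_t$ with $P\ne0$. The quantity $m^{-\deg P}P(A_t(s))$ is a polynomial in $(A_t(s)/m,\,1/m)\in W_t\times\mathbb R$, and this polynomial equals $p(w_t)$ at $(w_t,0)$. The same holds for $R$ and $r$. So (R1) and Step 1 give

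$$m^{-e}f(A_t(s))\;\leadsto\;\frac{p(w_t)}{r(w_t)}\ne0. \tag{3}$$

*Proof of* (I$_{t+1}$), for $t\le T-2$. By (II$_t$), $b\,h_t(s)\leadsto0\cdot c_t=0$. So (2) and (I$_t$) give $A_t(v)\leadsto A_t(v,G)$. This aggregate occurs in the graph $G$, so $F_t$ is defined there. Applying (R1) to $F_t$ gives (I$_{t+1}$).

*Proof of* (II$_{t+1}$), for $t\le T-3$. Here $T\ge3$, so we are in case 2, and each coordinate $f(A_t(s))$ of $h_{t+1}(s)$ is bounded. If $P=0$, the coordinate is $0$. Otherwise (3), (R2) and boundedness force $e\le0$. Multiplying (3) by $(1/m)^{|e|}$ and using (R1) gives (II$_{t+1}$).

**Conclusion.** Take $t=T-1$ and let $f$ be the output coordinate. If $P=0$, the hubs of both graphs output $0$. Otherwise, by (3) and (R2), there is $b\ge2$ for which the two hub outputs, multiplied by $m^{-e}$, tend to the same nonzero limit. For large $m$ they have the same sign. $\square$

## C Proofs of Theorems 3 and 4

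The identities

$$\rho(z)+\rho(-z)=2\sigma(z),\qquad \rho(z)-\rho(-z)=2z^3,$$
$$(z+1)^3-(z-1)^3=6z^2+2,\qquad 4xy=(x+y)^2-(x-y)^2$$

show that one hidden layer with activation $\rho$ computes $\sigma$, products and the identity exactly. So every expression built from affine maps, products and $\sigma$ is computed by a feedforward network with activation $\rho$.

*Proof of Theorem 3.* Let $\mathsf{comb}_0(x,y)$ be the sum of the coordinates of $y$, so that $\xi^1(v)=\deg v$. Set

$$\mathsf{comb}_1(x,y)=\sigma\big(2(x-1)y\big),\qquad\mathsf{comb}_2(x,y)=\sigma(2y).$$

Let $w$ be a neighbor of $s$. If $\deg w=1$, then $\xi^2(w)=1$. If $\deg w\ge2$, then $\sum_{u\in N(w)}\deg u\ge\deg s$ gives

$$0<\xi^2(w)\le\frac1{4(\deg s)^2}.$$

Hence $\sum_{w\in N(s)}\xi^2(w)$ lies in $[0,\frac14]$ when $Q(s)$ holds, including when $s$ is isolated, and is at least $1$ otherwise. The output is at least $\sigma(\frac12)=\frac45$ in the first case and at most $\sigma(2)=\frac15$ in the second. $\square$

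*Proof of Theorem 4.* We use induction on subformulas, as in Barceló et al. (2020), with a threshold similar to that of [A, Lemma C.1]. Call a real function of $(v,G)$ *realizable* if a GNN with activation $\rho$ computes it. By running GNNs in parallel, realizable functions are closed under affine combinations, products, $\sigma$ and sums over neighbors.

We claim that for every formula $\phi$ and every realizable $L\ge1$, some realizable function with values in $[0,1]$ is within $1/L(v)$ of the truth value of $\phi(v)$ at every vertex. Taking $L=3$ proves the theorem.

Color tests are exact. For negation, use $x\mapsto1-x$. For conjunction, multiply approximations of accuracy $1/(2L)$. For $\exists^{\ge K}y\,(E(x,y)\wedge\psi(y))$, approximate $\psi$ with accuracy $1/L'$, where

$$L'(w)=1+2K^K\sum_{v\in N(w)}\deg(v)\,L(v)^2.$$

Let $z$ be the sum of these approximations over the neighbors of $v$, and let $n$ be the number of neighbors satisfying $\psi$. Then $|z-n|\le1/(2K^KL(v)^2)\le\frac12$. Put

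$$u=2L(v)\prod_{i=0}^{K-1}(z-i).$$

If $n<K$, one factor of the product is $z-n$ and the others have absolute value at most $K$, so $|u|\le1/L(v)$. If $n\ge K$, the last factor is at least $\frac12$ and the others are at least $1$, so $u\ge L(v)$. In both cases $1-\sigma(u)$ is within $1/L(v)^2\le 1/L(v)$ of the truth value. $\square$

## D Why the earlier arguments do not suffice

This appendix is not used in the proofs above.

Lemma D.2 of [A] asserts that, for a bounded rational map, a fixed offset $\delta$ at the point $\tau\hat w$ changes the value by $O(1/\tau)$. For the map $(y_1,y_2)\mapsto\sigma(y_2)$, with $\hat w=(1,0)$ and $\delta=(0,1)$, the change is $\frac12$ for every $\tau$.

The pairs of trees used there are also insufficient. Let $\mathcal T[x,k,m]$ be the tree of Appendix A with $k_1=x$ and all other $k_i=k$. The proofs of [A, Theorems 3.3 and 3.4] conclude that the root outputs on $\mathcal T[1,k,m]$ and $\mathcal T[0,k,m]$ approach each other as $m\to\infty$. Put $\alpha(y)=1-\sigma(y-2)$ and consider the bounded, pole-free, two-iteration GNN

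$$\mathsf{comb}_0(x,y)=\alpha(y)\big(1,\sigma(y),\sigma(y)^2\big),\qquad\mathsf{comb}_1\big(x,(S_0,S_1,S_2)\big)=\sigma\big(50(S_0S_2-S_1^2)\big).$$

If the children of the root have degrees $D_1,\dots,D_m$, then

$$S_0S_2-S_1^2=\sum_{i<j}\alpha(D_i)\,\alpha(D_j)\big(\sigma(D_i)-\sigma(D_j)\big)^2.$$

Let $k,m\ge2$. On $\mathcal T[1,k,m]$ this sum is $0$, because $\alpha(2)=0$. On $\mathcal T[0,k,m]$ it is at least $\frac12\cdot\frac12\cdot(\frac12-\frac1{10})^2=\frac1{25}$. The outputs are therefore $1$ and at most $\frac15$, respectively. This GNN satisfies both hypotheses of Theorem 2, yet it separates every one of these pairs.
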